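# Nonnegative Tensor Learning Needs Superpolynomial Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the ranks must be in the fixed-rank dual formulation of structured tensor learning of Naram, Sinha and Kumar. For unconstrained tensors and for nonnegative matrices, a rank polynomial in $1/\varepsilon$ gives relative accuracy $\varepsilon$. We construct nonnegative problems of order three that need rank $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$. The bound holds at the global optimum of the fixed-rank problem, so it limits every algorithm for that problem and bounds the duality gap from below. It also shows that the logarithmic dependence on the tensor size given by random projection is essentially necessary.

## 1 Introduction

Colour images, videos and hyperspectral images are nonnegative tensors of order three. Naram, Sinha and Kumar [1] learn such a tensor as a sum $\mathcal W=\mathcal W^{(1)}+\dots+\mathcal W^{(K)}$ by solving

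$$
g^*=\min_{\mathcal W\ge0}F,\qquad F=C\|\mathcal W_\Omega-\mathcal Y_\Omega\|^2+R,\qquad R=\sum_{k=1}^K\frac1{2\lambda_k}\|W^{(k)}_k\|_*^2. \tag{1}
$$

The factor $1/2$ is the normalization used in their dual. They fix ranks $r_1,\dots,r_K$ and minimize

$$
g(U)=\max_{\mathcal Z=\mathcal Z_\Omega,\ \mathcal S\ge0}\ \langle\mathcal Z,\mathcal Y_\Omega\rangle-\frac{\|\mathcal Z\|^2}{4C}-\sum_{k=1}^K\frac{\lambda_k}2\|U_k^T(Z_k+S_k)\|^2 \tag{2}
$$

over $U_k\in\mathbb R^{n_k\times r_k}$ with $\|U_k\|=1$. They also give a duality gap $\Delta\ge g(U)-g^*$. The method is efficient when the ranks are small, so we ask which ranks make $g(U)\le(1+\varepsilon)g^*$ attainable.

Our contributions are as follows.

- We construct problems with $K=3$ on which every rank up to $(1/\varepsilon)^{c\log(1/\varepsilon)}$ leaves a relative gap above $\varepsilon$.
- We show that this needs both the constraint and $K\ge3$. If either is dropped, a polynomial rank suffices.
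- For tensors with $N$ entries, we show that the factor $\log N$ in the random projection bound cannot be replaced by $(\log N)^{1-\theta}$ for any $\theta>0$, even at an arbitrary polynomial cost in $1/\varepsilon$.

## 2 Notation

As in [1], tensors are calligraphic letters and $W_k$ is the mode-$k$ unfolding of $\mathcal W$. The Frobenius, nuclear and spectral norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$. We put $N=\prod_k n_k$ and $\kappa=1+C\sum_k\lambda_k$.

The construction depends on a large integer $m$. A quantity is *moderate* if its absolute value is at most $2^{O(m)}$, and *negligible* if it is at most $2^{-\omega(m)}$.

In the construction, indices carry positive weights, which enter all inner products, norms and matrix products. Multiplying each entry by the square root of the product of its three weights gives an ordinary tensor with the same norms, ranks and signs.

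## 3 Related Work

The formulation (2) extends the dual frameworks of [3] and [4], and its nonnegative case is tested in [2]. These works treat the ranks as inputs. For semidefinite programs, [5] bounds the rank of an exact solution in terms of the number of constraints, and [6] studies the rank at which spurious critical points disappear. Our question concerns approximate global optima instead.

For smooth objectives over a nuclear norm ball, Frank–Wolfe methods give rank $O(1/\varepsilon)$, which is tight [7]. With many linear constraints, the Johnson–Lindenstrauss lemma [8] gives logarithmic rank [9]. A logarithm is necessary for entrywise approximation of the identity matrix [10]. Such examples do not carry over to the Frobenius loss in (1), as Proposition 2(b) shows. Bounds for factorizations with nonnegative *factors* [11, 12] concern a different notion of rank, since (1) constrains only the sum. We know of no earlier superpolynomial lower bound for (2).

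Our construction uses two known tools. The first is Behrend's sphere argument [13], in the three-party form of Chandra, Furst and Lipton [14]; see [15] for the role of carries and [16] for a related use of short displacements. The second is the Reed–Muller "short code" graph of Barak et al. [17]. Fox and Zhao [18] obtain a bound of the same shape for the logarithm of the size of approximate homomorphic images of triangle-free graphs, by a different construction.

## 4 Rank and Accuracy in the Dual Framework

**Lemma 1.** The minimum of $g(U)$ equals the minimum of $F$ over decompositions with $\mathcal W\ge0$ and $\operatorname{rank}W^{(k)}_k\le r_k$ for all $k$.

*Proof.* For fixed $U$, (2) is the Lagrange dual of minimizing $C\|\mathcal W_\Omega-\mathcal Y_\Omega\|^2+\sum_k\|B_k\|^2/(2\lambda_k)$ subject to $W_k^{(k)}=U_kB_k$ and $\mathcal W\ge0$. This is a feasible convex quadratic program, so strong duality holds. If $\operatorname{rank}X\le r_k$, the least $\|B_k\|$ over factorizations $X=U_kB_k$ with $\|U_k\|=1$ is $\|X\|_*$. ∎

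The following upper bounds use standard arguments and serve for comparison.

**Proposition 2.** For $0<\varepsilon\le1$, some $U$ satisfies $g(U)\le(1+\varepsilon)g^*$ with all ranks at most

- (a) $O(\kappa\varepsilon^{-2})$, if the constraint $\mathcal W\ge0$ is dropped;
- (b) $O(\kappa^2\varepsilon^{-4}\log(2\kappa/\varepsilon))$, with the constraint, if $K=2$;
- (c) $O(\kappa\varepsilon^{-2}\log 2N)$, with the constraint, for every $K$.

The proof is in Appendix A. Our main result is the following.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon$ there is a fully observed problem (1) with $\mathcal Y\in\mathbb R_+^{n\times n\times n}$, $\lambda_1=\lambda_2=\lambda_3=1$, $C\le1/\varepsilon$ and

$$\log n\ge(1/\varepsilon)^{c\log(1/\varepsilon)},$$

such that

$$g(U)>(1+\varepsilon)g^*\qquad\text{whenever } r_1\le c\log n,$$

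whatever $r_2$ and $r_3$ are. The same holds with $C=1$ if the data may have negative entries.

## 5 Proposed Construction

We force the words of a large code to appear in $\mathcal W^{(1)}$. Nonnegativity keeps these words apart, which takes rank proportional to the number of message bits.

To force the code, the data must single out the solutions of $x=y+z$ in a large group. A few rank-one terms can do this once the leading digits of both sides are known to agree. We compare the leading digits by a smaller code, which is forced in the same way. Each of $m$ levels multiplies the number of bits by $2^m$, but multiplies the norms by only a constant. We thus reach $2^{m^2}$ bits at accuracy $2^{-O(m)}$.

### 5.1 Digits and polynomials

Put $\ell=m^3$ and $Q=2^{3\ell 2^m}$. For $1\le d\le m$, put $D_d=2^{m(m-d)}$ and $G_d=\mathbb Z_Q^{D_d}$. Each coordinate consists of $2^m$ *fields* of $3\ell$ bits. The map $\pi:G_d\to G_{d+1}$ keeps the leading field of every coordinate and concatenates these fields $2^m$ at a time. For $y_1\in G_1$, write $y_d=\pi^{d-1}(y_1)$.

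Choose $t_d$ with $\ell2^mD_d\le\binom{t_d+1}2\le2\ell2^mD_d$. Let $\mathbb P_d$ be the polynomial functions of degree at most two on $\mathbb F_2^{t_d}$. The map $f:G_d\to\mathbb P_d$ reads $\binom{t_d+1}2$ fixed bits as the coefficients of a polynomial with no constant term. These bits include the first $\ell$ bits of every field and none of its last $\ell$.

Represent coordinates in $[0,Q)$. Call $(y_1,z_1)$ *good* if, for every $d<m$,

$$
f(y_{d+1}+z_{d+1})=f(\pi(y_d+z_d)) \tag{3}
$$

and all coordinates of $y_d,z_d$ lie in $[2^{-\ell}Q,\ Q-2^{-\ell}Q)$. Let $q(y,z)=\|y-z\|^2$, computed over the integers.

**Lemma 4.** A uniform pair is good except with negligible probability. Suppose $(y_1,z_1)$ is good, $d<m$, and $x\in G_d$ satisfies

$$f(\pi x)=f(y_{d+1}+z_{d+1}),\qquad q(y_d,z_d)=q(x-z_d,z_d)=q(y_d,x-y_d).$$

Then $x=y_d+z_d$.

For $P\in\mathbb P_d$ and $a\in\mathbb F_2^{t_d}$, put $\phi_a(P)=(-1)^{P(a)}$ and $\operatorname{bias}P=\mathbb E_a\phi_a(P)$. A *noisy pair* is $(P,P+\Lambda\Lambda')$, where $P\in\mathbb P_d$ and the affine functions $\Lambda,\Lambda'$ are uniform and independent.

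**Lemma 5.**

- (a) If $P$ is nonconstant, then $|\operatorname{bias}P|\le1/2$.
- (b) For uniform $P$, the $\phi_a(P)$ are 4-wise independent uniform signs.
- (c) The conditional expectation operator of a noisy pair has eigenvalue $1$ on constants and $1/2$ on the span of the $\phi_a$. Its other eigenvalues lie in $[0,1/4]$.
- (d) Except with negligible probability, $\operatorname{bias}(\Lambda\Lambda')=1/2$.

Both lemmas are proved in Appendix B.

### 5.2 A tree of gadgets

The first index $x$ ranges over a disjoint union of *row classes*. The second index $y$ ranges over a disjoint union of *column classes*, each a copy of a set $H$. The third index $z$ ranges over $H$. Each class, and $H$ itself, is a probability space. The *block* $(I,J)$ is $I\times J\times H$. We call $x$ a row and $(y,z)$ a column.

Start with one row class and one column class of depth $0$. They form the *root* block. A *gadget* $\gamma$ of depth $d$ is built on a parent block $(I,J)$ of depth $d-1$. It creates a row class $I'$, column classes $J_1,J_2$, and four blocks called *links*, all of depth $d$:

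$$\gamma1=(I',J_1),\qquad\gamma2=(I',J_2),\qquad\gamma3=(I',J),\qquad\gamma4=(I,J_1).$$

We say that $\gamma$ *owns* these links and *checks* its parent. Build a gadget $\rho$ on the root, and then one on every link of depth less than $m$. There are $O(4^m)$ gadgets.

**The space $H$.** A point $y\in H$ consists of the following independent uniform data:

- an element $y_1\in G_1$, a point $a(y)\in\mathbb F_2^{t_1}$ and a sign $\tau_0(y)$;
- a bit $e_\gamma(y)$ for every gadget $\gamma$;
- a *pad* $p_b(y)\in\mathbb F_2^\ell$ and signs $\tau_{b,1}(y),\dots,\tau_{b,L}(y)$ for every link $b$.

Here $L=3+\log_2(D_1Q^2)$, which is moderate. For $\gamma$ of depth $d$, put

$$P_\gamma(y,z)=e_\gamma(y)+e_\gamma(z)+f(y_d+z_d).$$

**The row classes.** For every link $b$ at its class, a row $x$ holds an element $x_b\in G_d$ and a bit $e_b(x)$, where $d$ is the depth of $b$. Put $P_b(x)=e_b(x)+f(x_b)$. These data are distributed as follows.

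- The pair $(P_{\gamma1},P_{\gamma2})$ is noisy. Given this pair, $x_{\gamma1}$ and $x_{\gamma2}$ are independent and uniform in their fibres of $f$.
- The data $x_{\gamma3},e_{\gamma3}$ equal $x_{\gamma1},e_{\gamma1}$.
- The bit $e_{\gamma4}$ is a fresh uniform bit. If $\gamma$ checks the link $b$, then $x_{\gamma4}=\pi(x_b)$. The element $x_{\rho4}$ is uniform.

Each row also holds independent uniform $p_b(x)$, $\tau_{b,j}(x)$ and $\tau_0(x)$.

A row in the class created by $\gamma$ is *bad* if $\operatorname{bias}(P_{\gamma1}+P_{\gamma2})\ne1/2$. A column is *bad* if $(y_1,z_1)$ is not good. Both events have negligible probability. All other rows and columns are *good*.

### 5.3 Rank-one terms

Let the link $b$ have depth $d$, owner $\gamma$ and checker $\gamma'$. Define *keys* in the group $A_b=G_d\times\mathbb F_2^{2+\ell}$ by

$$\xi(x)=(x_b,\ e_b(x),\ 1+e_{\gamma'4}(x),\ p_b(x)),\qquad \xi(y)=(y_d,\ e_\gamma(y),\ e_{\gamma'}(y),\ p_b(y)),$$

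and define $\xi(z)$ like $\xi(y)$. If $d=m$, omit the third entry from the keys and from $A_b$. Each key is uniform. A triple is *matched* if $\xi(x)=\xi(y)+\xi(z)$.

For two keys $\xi,\xi'$ with $G_d$-parts $h,h'$ and pads $p,p'$, define $\chi(\xi,\xi')\in\{\pm1\}^L$ in three steps.

1. List a zero bit, the $e$-bits of $\xi$, and the binary digits of $q(h,h')$. If $d=m$, use the digits of $h$ in place of those of $q(h,h')$.
2. Extend the list by zeros to length $L$, and add $p\cdot p'$ to every bit.
3. Convert the bits to signs.

Put

$$\chi^1=\chi(\xi(y),\xi(z)),\quad\chi^2=\chi(\xi(x)-\xi(z),\xi(z)),\quad\chi^3=\chi(\xi(y),\xi(x)-\xi(y)).$$

Then $\chi^k$ does not depend on the $k$-th index, and the three vectors agree on matched triples. Let $\mathbf 1_b$ be the indicator of the block $b$. Define the following tensors supported on $b$:

$$\mathcal F^k_{b,j}=\tau_{b,j}(x)\tau_{b,j}(y)\tau_{b,j}(z)\,\chi^k_j,\qquad \mathcal S_b=|A_b|2^L\,\mathbf 1[\text{matched, and }\mathcal F^1_{b,j}=-1\text{ for all }j].$$

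On the root block, with $\vartheta=\tau_0(x)\tau_0(y)\tau_0(z)$, define

$$\mathcal F^1_0=\vartheta\,\phi_{a(y)}(P_\rho(y,z)),\qquad\mathcal F^3_0=\vartheta\,\phi_{a(y)}(P_{\rho4}(x)).$$

Two more terms serve only to make the $\lambda_k$ equal. For $k=2,3$, let $\mathcal F^k_*$ consist of a single slice, with $k$-th index fixed, equal to $2^{-\ell/2}$ times the identity of size $2^\ell$. Each uses its own fresh indices of weight one.

We call the tensors $\mathcal F^k_\bullet$ the *flat terms of mode $k$*.

**Lemma 6.**

- (a) In mode $k$, the flat terms of mode $k$ have rank one, with orthonormal left vectors and orthonormal right vectors. Each right vector, viewed as a matrix in the other two indices, has negligible spectral norm.
- (b) The mode-$k$ unfolding of $\mathcal S_b$ is a partial isometry. It has a singular value decomposition whose terms include $\mathbf 1_b$ and all the $-\mathcal F^k_{b,j}$.

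The proof is in Appendix B.

### 5.4 The data tensor

Put $\eta=10^{-3}$, $s=\sqrt{3/2}$ and $E_d=(8/\eta^2)^d$. For a gadget $\gamma$ of depth $d$ with parent $(I,J)$, put

$$\alpha=\eta^{d-\operatorname{depth}I},\qquad\beta=\eta^{d-\operatorname{depth}J},\qquad\nu=\sqrt{1+\alpha^2-\beta^2}.$$

Define row and column functions, zero on all other classes, by

$$
u_{\gamma,a}=\begin{cases}(\phi_a(P_{\gamma1})+\phi_a(P_{\gamma2}))/s&\text{on }I',\\ \alpha\,\phi_a(P_{\gamma4})&\text{on }I,\end{cases}\qquad
v_{\gamma,a}=\phi_a(P_\gamma)\cdot\begin{cases}\nu&\text{on }J_1,\\1&\text{on }J_2,\\\beta&\text{on }J.\end{cases}
$$

Let $\mathcal H_\gamma=E_d\,\mathbb E_a\,u_{\gamma,a}\otimes v_{\gamma,a}$ and $\mathcal H=\sum_\gamma\mathcal H_\gamma$, and put $B=2\max|\mathcal H|$.

The tensor $\mathcal H_\gamma$ is supported on the parent of $\gamma$, its four links, and the block $(I,J_2)$, which is not a link. So on a link only the owner and the checker contribute to $\mathcal H$.

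On a matched triple with good row and column, the owner contributes $E_d$ times $s\nu$, $s$, $s\beta$ or $\alpha\nu$ on its links $1,2,3,4$, respectively. By (3), a checker with parameters $\alpha',\beta'$ contributes $-E_{d+1}\alpha'\beta'$. Hence $\mathcal H$ equals a constant $c_b$ on these triples.

Let $\Gamma$ equal $8$ on the root, $3LB-c_b$ on each link $b$, and $B$ on every other block. Let $\mathcal D=\mathbf 1[x\text{ bad}]+\mathbf 1[(y,z)\text{ bad}]$ on all blocks. The data tensor is

$$
\mathcal Y=\mathcal H+\Gamma+B\mathcal D+B\sum_{b,k,j}\mathcal F^k_{b,j}+2(\mathcal F^1_0+\mathcal F^3_0)+B'(\mathcal F^2_*+\mathcal F^3_*), \tag{4}
$$

where $B'>0$ is fixed below. For $k=2,3$, let $\mathcal Y^{(k)}$ be the part of (4) made of flat terms of mode $k$. Let $\mathcal Y^{(1)}$ be the rest. Put

$$\mu_k=\|Y^{(k)}_k\|_*,\qquad\sigma_k=\mu_k/\mu_1,\qquad R^*=\tfrac12\textstyle\sum_k\mu_k^2.$$

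The number $\mu_1$ is moderate and independent of $B'$. Also $\mu_1\ge\langle\mathcal F_0^1,\mathcal Y^{(1)}\rangle=2$.

**Lemma 7.** We have $\mathcal Y\ge0$, and $\langle\mathcal S_b,\mathcal Y\rangle$ is negligible for every link $b$.

The proof is in Appendix B.

### 5.5 The dual certificate

Give the root weight $0$. If the parent of $\gamma$ has weight $w$, give its links the positive weights

$$
w_{\gamma1}=\frac{1-\beta^2-w\alpha\beta}{s\nu},\quad w_{\gamma2}=\frac1s,\quad w_{\gamma3}=\frac{\beta+w\alpha}s,\quad w_{\gamma4}=\frac{\alpha+w\beta}\nu. \tag{5}
$$

Obtain $\Gamma^\circ$ from $\Gamma$ by replacing its nonzero mode-1 singular values by $1$. It is constant on blocks. Fix $B'=2\mu_1(\sum_bw_b+\|\Gamma^\circ\|)$ and put

$$\mathcal S=\sum_bw_b\mathcal S_b,\qquad \mathcal Z=\sum_bw_b\Big(\sum_{k,j}\mathcal F^k_{b,j}-\mathbf 1_b\Big)+\Gamma^\circ+\sum_k\sigma_k\sum_\bullet\mathcal F^k_\bullet.$$

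The quantities $\sigma_k$, $R^*$ and $\|\mathcal Z\|$ are moderate.

Let the columns of $\bar U_k,\bar V_k$ be the left and right vectors of the flat terms of mode $k$. For $k=1$, add the singular vectors of $\Gamma$ with nonzero singular value, and the *gadget vectors* $u_{\gamma,a}/\sqrt{2+\alpha^2}$ and $v_{\gamma,a}/\sqrt{2+\alpha^2}$.

**Lemma 8.** Each of $\bar U_k,\bar V_k$ has orthonormal columns. Up to negligible nuclear norm, $Y^{(k)}_k=\bar U_k\Sigma_k\bar V_k^T$ with $\Sigma_k$ positive diagonal. Up to negligible spectral norm,

$$(Z_k+S_k)/\sigma_k=\bar U_k\bar V_k^T+N_k,\qquad\text{where }\bar U_k^TN_k=0,\quad N_k\bar V_k=0,\quad\|N_k\|_{\rm op}\le0.95.$$

The proof is in Appendix C.

Take $\lambda_k=1$. For any decomposition with moderate $R$, put

$$\delta_k=\|W^{(k)}_k\|_*-\langle\bar U_k\bar V_k^T+N_k,W^{(k)}_k\rangle\ge0.$$

Convexity gives $R-R^*\ge\mu_1\sum_k\sigma_k(\|W_k^{(k)}\|_*-\mu_k)$. By Lemmas 7 and 8, $\sum_k\sigma_k\mu_k=\langle\mathcal Z,\mathcal Y\rangle$ up to a negligible error. Therefore

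$$
R-R^*\ge\mu_1\Big(\langle\mathcal Z,\mathcal W-\mathcal Y\rangle+\langle\mathcal S,\mathcal W\rangle+\sum_k\sigma_k\delta_k\Big)-\text{negligible}. \tag{6}
$$

**Theorem 9.** There is a constant $c_0$ such that the following holds for large $m$ and $\zeta=2^{-c_0m}$. If $\mathcal W\ge0$, $\|\mathcal W-\mathcal Y\|\le\zeta$ and $R\le R^*+\zeta$, then $r=\operatorname{rank}W^{(1)}_1$ satisfies $401^r>|\mathbb P_1|/100$.

The proof is in Appendix D.

*Proof of Theorem 3.* Pad the data with zeros to size $n\times n\times n$. This changes no optimal value, since restriction to the original array increases neither $F$ nor the ranks. Both $\log n$ and $\log|\mathbb P_1|$ are $\Theta(m^32^{m^2})$. So, for small $c$, Theorem 9 excludes $r\le c\log n$.

Take $C=(R^*+\zeta)/\zeta^2$, which is moderate. The decomposition of $\mathcal Y$ gives $g^*\le R^*$. Any feasible decomposition with $F\le R^*+\zeta$ meets the hypotheses of Theorem 9. By Lemma 1, $r_1\le c\log n$ therefore implies

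$$g(U)>R^*+\zeta\ge(1+2^{-O(m)})g^*.$$

It remains to take $m=\lfloor c'\log(1/\varepsilon)\rfloor$ for a small constant $c'$.

For $C=1$, use the data $\mathcal Y+\mu_1\mathcal Z/2$. The decomposition of $\mathcal Y$ has a moderate objective value $F_0$, and

$$F-F_0=\|\mathcal W-\mathcal Y\|^2+R-R^*-\mu_1\langle\mathcal Z,\mathcal W-\mathcal Y\rangle.$$

Suppose a feasible decomposition has $F\le F_0+\zeta'$, where $\zeta'=2^{-c_1m}$. Then (6) gives $\|\mathcal W-\mathcal Y\|^2\le2\zeta'$, and hence $R\le R^*+\zeta'+\mu_1\|\mathcal Z\|\sqrt{2\zeta'}$. For a large constant $c_1$, Theorem 9 applies, and we conclude as before. ∎

## 6 Applications

### 6.1 The duality gap

On the problems of Theorem 3, every point with $r_1\le c\log n$ has $\Delta>\varepsilon g^*$. This includes every iterate of the conjugate gradient and trust-region methods of [1]. In particular, the best relative gap at rank $r$ admits no bound $O(\kappa^a r^{-\theta})$ with fixed $a$ and $\theta>0$. Proposition 2 gives such a bound without the constraint, and also for matrices.

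### 6.2 Higher orders

**Corollary 10.** Fix $K\ge3$, $a>0$ and $0<\theta\le1$. Ranks $O\big((\kappa/\varepsilon)^a(\log N)^{1-\theta}\big)$ do not suffice for relative accuracy $\varepsilon$.

*Proof.* In Theorem 3, $\kappa=O(1/\varepsilon)$, while $(\log n)^\theta$ outgrows every power of $1/\varepsilon$. This settles $K=3$.

For $K>3$, add modes of size one and let their $\lambda_k$ tend to zero. This does not increase $g^*$. In decompositions with bounded $F$, the new components tend to zero uniformly. They can be moved into $\mathcal W^{(2)}$, whose rank is unrestricted in Theorem 3, at vanishing cost. So the strict gap persists for small positive $\lambda_k$. ∎

These are worst-case results on very large tensors. They do not determine the exact growth of the rank in $1/\varepsilon$, and they do not say that small ranks fail on typical images.

## Appendix A. Proof of the Upper Bounds (Proposition 2)

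Take an optimal decomposition, and write $\mu_k=\|W^{(k)}_k\|_*$ in this appendix. Suppose each component moves by at most $\delta\mu_k$ in Frobenius norm, and its nuclear norm becomes at most $(1+\delta)\mu_k$. Since $(\sum_k\mu_k)^2\le2R\sum_k\lambda_k$, the triangle inequality shows that $\sqrt F$ grows by a factor of at most $1+\delta\sqrt{2\kappa}$. So $\delta=\Theta(\varepsilon/\sqrt\kappa)$ suffices.

**(a)** Truncating the singular value decomposition at rank $r$ has error at most $\mu_k/\sqrt r$.

**(c)** Write $W^{(k)}_k=AB^T$ with $\|A\|^2=\|B\|^2=\mu_k$, and let $a,b$ be the vectors of row norms. Suppose the rows have $N'$ distinct directions. By [8], a linear map to dimension $O(\delta^{-2}\log 2N')$ preserves all inner products of these unit directions within $\delta/2$. Apply it to both factors and add $(\delta/2)ab^T$ to the product.

The change in the matrix lies entrywise between $0$ and $\delta ab^T$, so feasibility is kept. Both norm conditions hold, and $N'\le2N$.

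**(b)** We may take both components proportional to $W$, and scale so that $\|W\|_*=1$. Write $W=AB^T$ with $A^TA=B^TB=\Sigma$ diagonal and decreasing.

Group the row directions of $A$ by their first $\lceil\delta^{-2}\rceil$ coordinates, using cells of diameter $\delta$. Let $\Pi$ be the orthogonal projection onto the span of the restrictions of $a$ to the groups. It is entrywise nonnegative, and

$$\|(I-\Pi)W\|^2=\sum_i\Sigma_{ii}\|(I-\Pi)A_{:i}\|^2\le2\delta^2.$$

Here the first $\lceil\delta^{-2}\rceil$ columns contribute at most $\delta^2$, and the others have $\Sigma_{ii}\le\delta^2$.

Define $\Pi'$ in the same way from $B$. Then $(\Pi A)(\Pi'B)^T$ is nonnegative and within $3\delta$ of $W$. Its factors have norm at most $1$ and $\exp(O(\delta^{-2}\log(2/\delta)))$ row directions. Now apply the argument for (c). ∎

## Appendix B. Proof of Feasibility (Lemmas 4–7)

**Proof of Lemma 4.** Let $\bar y,\bar z$ be the leading fields of one coordinate of $y_d,z_d$. The corresponding fields of $\pi y_d+\pi z_d$ and $\pi(y_d+z_d)$ each equal $\bar y+\bar z$ plus a carry in $\{0,1\}$, modulo $2^{3\ell}$. Their first $2\ell$ bits agree unless the last $\ell$ bits of $\bar y+\bar z$ are all ones. A union bound shows that the pair fails to be good with probability at most $5mD_12^{-\ell}$, which is negligible.

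For the second claim, (3) shows that $x$ and $y_d+z_d$ have the same first $\ell$ bits in every coordinate. So $x=y_d+z_d+h$ in $G_d$ for an integer vector $h$ with $|h_i|<2^{-\ell}Q$. By goodness, the representatives of $x-z_d$ and $x-y_d$ are $y_d+h$ and $z_d+h$. The parallelogram law gives

$$q(y_d+h,z_d)+q(y_d,z_d+h)-2q(y_d,z_d)=2\|h\|^2.$$

Hence $h=0$. ∎

**Proof of Lemma 5.** The second-order Reed–Muller code has relative distance $1/4$ and dual distance $8$ [19, Ch. 13]. This gives (a) and (b). Part (d) holds whenever the linear parts of $\Lambda,\Lambda'$ are independent, which fails with probability at most $2^{2-t_d}$.

For (c), every character of $\mathbb P_d$ is a product $\prod_{a\in A}\phi_a$. It is determined by the matrix $M_A=\sum_{a\in A}(1,a)(1,a)^T$ over $\mathbb F_2$. Its eigenvalue is

$$\mathbb E(-1)^{\Lambda^TM_A\Lambda'}=2^{-\operatorname{rank}M_A}.$$

The matrix $M_A$ is symmetric, and its diagonal equals its first row. If it has rank one, it is therefore $(1,a)(1,a)^T$ for some $a$, and the character is $\phi_a$. ∎

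**Proof of Lemma 6.** (a) The claims are immediate for $\mathcal F^k_*$. Every other flat term has a sign $\tau$ of the $k$-th index as its left vector. Within a mode, distinct terms use distinct independent signs. This gives orthonormality on both sides.

The right vector of $\mathcal F^k_{b,j}$ is the tensor product of two sign matrices. One is a Hadamard matrix in the pads, with weighted spectral norm $2^{-\ell/2}$. The other has weighted spectral norm at most $1$.

For the root terms, fix all of $y$ except $a(y)$. As $a(y)$ varies, we obtain $2^{t_1}$ orthonormal functions of the other index. Bessel's inequality bounds the spectral norm by $2^{-t_1/2}$.

(b) Call $(\xi,\tau_{b,1},\dots,\tau_{b,L})$ the *label* of an index. Any two indices determine exactly one label of the third for which $\mathcal S_b\ne0$. This required label is uniform, and so is the actual label.

Hence the unfolding sends each function of the required label to the same function of the actual label, and it vanishes on the orthogonal complement of these functions. The constant function gives the term $\mathbf 1_b$. The $j$-th sign gives $-\mathcal F^k_{b,j}$. ∎

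**Proof of Lemma 7.** Off the root and the links, nonnegativity is immediate. On the root,

$$\mathcal Y\ge8+8\operatorname{bias}(P_{\rho4}+P_\rho)+2(\mathcal F_0^1+\mathcal F^3_0).$$

If $P_{\rho4}+P_\rho=1$, the flat terms cancel and the right side is $0$. Otherwise it is at least $8-4-4=0$.

On a link $b$ of depth $d$,

$$\mathcal Y=(\mathcal H-c_b)+B\sum_{k,j}(1+\mathcal F^k_{b,j})+B\mathcal D,\qquad|\mathcal H-c_b|\le B.$$

We may therefore assume that the row and column are good and that all $\mathcal F^k_{b,j}=-1$. Then $\chi^1=\chi^2=\chi^3$. Their first entries show that the three pad products agree. Hence the $e$-bits of the keys match, and so do the three digit strings.

If $d=m$, this gives $x_b=y_d+z_d$. Since $\mathcal H$ does not depend on the pads, $\mathcal H=c_b$. If $d<m$ and $f(\pi x_b)=f(y_{d+1}+z_{d+1})$, Lemma 4 gives the same conclusion.

In the remaining case $P_{\gamma'4}+P_{\gamma'}$ is nonconstant. By Lemma 5(a), the checker's contribution exceeds its matched value by at least $E_{d+1}\alpha'\beta'/2$. On each of its four links, the owner satisfies

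$$|\mathcal H_\gamma|\le2E_d\alpha'\beta'/\eta^2=E_{d+1}\alpha'\beta'/4.$$

So the owner's contribution falls below its matched value by at most $E_{d+1}\alpha'\beta'/2$. Thus $\mathcal H\ge c_b$, and $\mathcal Y\ge0$.

Finally, $\mathcal Y=0$ on the support of $\mathcal S_b$ unless the row or column is bad. The density $\mathcal S_b$ has the original row and column marginals, and $\mathcal Y$ has moderate entries. So $\langle\mathcal S_b,\mathcal Y\rangle$ is negligible. ∎

## Appendix C. Proof of the Dual Certificate (Lemma 8)

**Orthogonality.** The *flip* of $\gamma$ adds $1$ to $e_\gamma(y)$ on columns, and to all the bits $e_{\gamma i}(x)$ on rows. It preserves the measures and negates $u_{\gamma,a}$ and $v_{\gamma,a}$. It fixes the vectors of other gadgets, and the labels of links that $\gamma$ neither owns nor checks.

So vectors of distinct gadgets are orthogonal to each other and to functions constant on classes. Changing a sign $\tau$ shows that both kinds are orthogonal to the vectors of the flat terms. By Lemma 5,

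$$\langle u_{\gamma,a},u_{\gamma,a'}\rangle=\langle v_{\gamma,a},v_{\gamma,a'}\rangle=(2+\alpha^2)\mathbf 1[a=a'].$$

This proves orthonormality. The formula for $Y^{(k)}_k$ follows from (4), since $B\mathcal D$ has mode-1 rank at most two and negligible norm.

**Reduction to one operator.** Fix a mode $k$. Let $T_b$ and $\tilde T_b$ be the unfoldings of $\mathcal S_b$ and $\mathcal S_b-\mathbf 1_b+\sum_j\mathcal F^k_{b,j}$, and put $T=\sum_bw_b\tilde T_b$.

By Lemma 6(b), $\tilde T_b$ is a partial isometry. On both sides, it annihilates the functions constant on classes and the vectors of its own flat terms of mode $k$. It annihilates those of the other flat terms of mode $k$ because it does not involve their signs or fresh indices.

By Lemma 6(a), flat terms of other modes have negligible spectral norm in mode $k$. Up to such an error,

$$Z_k+S_k=T+\Gamma_k^\circ+\sigma_k\sum_\bullet(\mathcal F^k_\bullet)_k.$$

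For $k=2,3$, take $N_k=(T+\Gamma^\circ_k)/\sigma_k$. Since $\mu_k\ge B'$, its spectral norm is at most $1/2$, and we are done. From now on $k=1$.

**The gadget vectors are almost singular vectors of $T$.** On the classes of the link $b$,

$$
T_b\,\phi_a(P_\gamma)=\begin{cases}\phi_a(P_b)&\text{if $\gamma$ owns $b$},\\-\phi_a(P_{\gamma4})&\text{if $\gamma$ checks $b$},\\0&\text{otherwise.}\end{cases} \tag{7}
$$

The first case follows from the proof of Lemma 6(b), and the third from the flip.

The second case holds up to an error of negligible operator norm on the span of the $\phi_a$. To see this, let $b$ have depth $d$, and replace $P_\gamma$ by $e_\gamma(y)+e_\gamma(z)+f(\pi(y_d+z_d))$. This polynomial is uniform and is a function of the required label, so the identity becomes exact. By (3), the replacement affects only bad columns. By Lemma 5(b), the fourth moment of $\sum_ac_a\phi_a$ is at most $3\|c\|^4$. Hölder's inequality therefore bounds the change in this function by $3\Pr[\text{bad}]^{1/4}\|c\|$.

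The same reasoning applies to $T_b^T$. On $I'$, Lemma 5(c) gives $T_{\gamma i}^Tu_{\gamma,a}=s\,\phi_a(P_\gamma)$ for $i=1,2,3$. The weights (5) satisfy

$$w_{\gamma1}\nu+w_{\gamma3}\beta=w_{\gamma2}=1/s,\qquad w_{\gamma4}\nu-w\beta=\alpha,$$

$$w_{\gamma1}s+w_{\gamma4}\alpha=\nu,\qquad w_{\gamma2}s=1,\qquad w_{\gamma3}s-w\alpha=\beta.$$

Let $\hat U,\hat V$ collect the gadget vectors, and let $n_0$ be their number of columns. On these vectors $\tilde T_b$ agrees with $T_b$. The identities above therefore say that $T\hat V=\hat U$ and $T^T\hat U=\hat V$, up to negligible spectral norm. To the same accuracy,

$$
T=\hat U\hat V^T+N_1,\qquad N_1=(I-\hat U\hat U^T)\,T\,(I-\hat V\hat V^T). \tag{8}
$$

**There are no other large singular values.** Put $T_0=s^{-1}\sum_\gamma(\tilde T_{\gamma1}+\tilde T_{\gamma2})$. This is a direct sum over gadgets. On the class $I'$ of $\gamma$,

$$T_0T_0^T\preceq\tfrac23(\Pi_1+\Pi_2),$$

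where $\Pi_i$ projects onto the mean-zero functions of the row label of $\gamma i$.

The eigenvalues of $\Pi_1+\Pi_2$ above $1$ are $1$ plus the nonzero singular values of $\Pi_1\Pi_2$. The two labels are generated from $P_{\gamma1}$ and $P_{\gamma2}$ by independent randomness, and they determine these polynomials. By Lemma 5(c), those singular values are $1/2$ with multiplicity $2^{t_d}$, and at most $1/4$ otherwise. So at most $n_0$ singular values of $T_0$ exceed $\sqrt{5/6}$.

Next, if the older class of a link $b$ was created $j$ levels before $b$, then $w_b\le(3\eta)^j$. This is clear for links of types 1 and 2. For types 3 and 4, induction and (5) give

$$w_b\le1.01\big(\eta^j+(3\eta)^{j-1}\eta\big)\le(3\eta)^j.$$

Also $|w_{\gamma1}-1/s|\le\eta$.

A class meets at most three links of each depth, because each link at that class produces exactly one link at that class on the next level. So the spectral norms of the blocks of $T-T_0$ at any one class sum to at most $4\eta+3\sum_{j\ge1}(3\eta)^j<0.02$. Schur's test gives $\|T-T_0\|_{\rm op}\le0.02$.

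By Weyl's inequality, at most $n_0$ singular values of $T$ exceed $0.94$. The term $\hat U\hat V^T$ in (8) already accounts for $n_0$ of them. Hence $\|N_1\|_{\rm op}\le0.95$. Like $T$, the matrix $N_1$ annihilates the remaining columns of $\bar U_1$ and $\bar V_1$. ∎

## Appendix D. Proof of the Rank Bound (Theorem 9)

**Lemma 11.** Let $\bar U,\bar V,N$ be as in Lemma 8, and let $\delta=\|X\|_*-\langle\bar U\bar V^T+N,X\rangle$. There is $\Theta\succeq0$ with $\operatorname{rank}\Theta\le\operatorname{rank}X$, $\operatorname{tr}\Theta\le\|X\|_*$ and

$$\|X-\bar U\Theta\bar V^T\|_*\le13\sqrt{\delta\|X\|_*}.$$

*Proof.* Write $X=AB^T$, where $A,B$ have $\operatorname{rank}X$ columns and $\|A\|^2=\|B\|^2=\|X\|_*$. Split them orthogonally as $A=\bar UA_1+A_2$ and $B=\bar VB_1+B_2$. Then

$$\delta\ge\tfrac12\|A_1-B_1\|^2+\tfrac1{40}\big(\|A_2\|^2+\|B_2\|^2\big).$$

Take $\Theta=A_1A_1^T$. Then $X-\bar U\Theta\bar V^T=A_2B^T+\bar UA_1(B-\bar VA_1)^T$. Each of these two terms has nuclear norm at most $\sqrt{40\delta\|X\|_*}$. ∎

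Let $\mathcal W$ satisfy the hypotheses of Theorem 9. Call a quantity *small* if its absolute value is at most $2^{O(m)}\sqrt\zeta$ plus a negligible term, with an implied constant independent of $c_0$. For $c_0$ large enough, every small quantity below tends to zero as $m\to\infty$.

**Step 1: only $\mathcal H$ can change.** By (6), $\langle\mathcal S,\mathcal W\rangle$ and all the $\delta_k$ are small. Lemma 11 gives $\Theta_k\succeq0$ of moderate trace such that $W^{(k)}_k-\bar U_k\Theta_k\bar V_k^T$ has small nuclear norm. Moreover, $\operatorname{rank}\Theta_1\le r$.

Let $\mathcal X^{(k)}$ have mode-$k$ unfolding $\bar U_k(\Theta_k-\Sigma_k)\bar V_k^T$. Since $\|\mathcal W-\mathcal Y\|\le\zeta$, the sum of these three tensors has small Frobenius norm.

Each $\mathcal X^{(k)}$ has moderate nuclear norm in mode $k$. For $k=2,3$, it has negligible spectral norm in the other two modes, by Lemma 6(a). So the three pairwise inner products are negligible, and every $\|\Theta_k-\Sigma_k\|$ is small.

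For $k=2,3$, these matrices have moderate size, so their nuclear norms are small. The same holds for $\Theta_1-\Sigma_1$ after the principal submatrix indexed by gadget vectors is set to zero, because the remainder has moderate rank. Thus

$$
\mathcal W=\mathcal Y-\mathcal H+\mathcal H'+\mathcal E,\qquad\mathcal H'=\sum_{\gamma,\gamma',a,a'}M^{\gamma\gamma'}_{aa'}\,u_{\gamma,a}\otimes v_{\gamma',a'}. \tag{9}
$$

Here $M\succeq0$ has moderate trace and rank at most $r$. The error $\mathcal E$ is a sum of three tensors, the $k$-th having small nuclear norm in mode $k$.

**Step 2: the top gadget keeps its trace.** For $\gamma$ of depth $d$, put $\omega_\gamma=\operatorname{tr}M^{\gamma\gamma}-E_d$. Take the link $b=\gamma2$, whose weight is $1/s$. Since $\mathcal W\ge0$ and $\langle\mathcal S,\mathcal W\rangle$ is small, $\langle\mathcal S_b,\mathcal W\rangle$ is small. By Lemmas 6(b) and 7, so are $\langle\mathcal S_b,\mathcal E\rangle$ and $\langle\mathcal S_b,\mathcal Y\rangle$.

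Hence $\langle\mathcal S_b,\mathcal H'-\mathcal H\rangle$ is small. By (7), up to a negligible error it equals

$$s\,\omega_\gamma-\eta^2\omega_{\gamma'},$$

where $\gamma'$ checks $b$. The second term is absent when $d=m$. Following these links from depth $m$ up to depth $1$ shows that $\omega_\rho$ is small. In particular,

$$\eta^2\operatorname{tr}M^{\rho\rho}\ge0.99\,\eta^2E_1=7.92.$$

**Step 3: low rank forces a negative entry.** Suppose that $401^r\le|\mathbb P_1|/100$. Put

$$\Phi(P)=\frac{(M^{\rho\rho})^{1/2}\,(\phi_a(P))_a}{\sqrt{\operatorname{tr}M^{\rho\rho}}}.$$

These vectors lie in a space of dimension at most $r$. They satisfy $\mathbb E\|\Phi(P)\|^2=1$ and $\Phi(P+1)=-\Phi(P)$.

At least 99% of the polynomials are mapped into the ball of radius $10$. Partition that ball into at most $401^r$ cells of diameter at most $0.1$. Permute the polynomials in each cell cyclically, and fix those outside the ball. The resulting permutation $\psi$ fixes at most 2% of $\mathbb P_1$, and

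$$\mathbb E\langle\Phi(P),\Phi(\psi P)\rangle=1-\tfrac12\mathbb E\|\Phi(P)-\Phi(\psi P)\|^2\ge0.995.$$

On the root block, write $P=P_{\rho4}(x)$ and define

$$\mathcal T_0=|\mathbb P_1|\,\mathbf 1[P_\rho(y,z)=\psi P+1].$$

Its average over any one index is $1$. So each of its unfoldings has spectral norm $1$.

If $\psi P\ne P$, the two polynomials differ on at least a quarter of the points $a$. On the support of $\mathcal T_0$, the event $\mathcal F^1_0=\mathcal F^3_0=-1$ then has probability at least $1/8$ over $a(y)$ and $\vartheta$. For each such $P$, multiply $\mathcal T_0$ by the indicator of this event and divide by its probability.

This gives a probability density $\mathcal T$ with $0\le\mathcal T\le8\mathcal T_0$, under which $P$ is still uniform. Its unfoldings have spectral norm at most $8$. We pair it with each term of (9).

- The term $\langle\mathcal T,\mathcal E\rangle$ is small.
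- On the support of $\mathcal T$, the tensor $\mathcal Y-\mathcal H-B\mathcal D$ equals $4$ if $\psi P\ne P$, and $8$ otherwise. Hence $\langle\mathcal T,\mathcal Y-\mathcal H\rangle\le4.08+o(1)$.
- The density $\mathcal T$ is invariant under the row flip and the column flip of every $\gamma\ne\rho$. So only $M^{\rho\rho}$ contributes to $\langle\mathcal T,\mathcal H'\rangle$, and

$$\langle\mathcal T,\mathcal H'\rangle=-\eta^2\operatorname{tr}M^{\rho\rho}\;\mathbb E\langle\Phi(P),\Phi(\psi P)\rangle\le-7.88.$$

Thus $\langle\mathcal T,\mathcal W\rangle\le-3.8+o(1)$. This contradicts $\mathcal T\ge0$ and $\mathcal W\ge0$. ∎
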